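# Sharing Friction between Primal and Dual Variables in the Second-Order Controlled System for Variational Inequalities with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order differential equation system with the controlled process assigns a mass $\mu_1$ and a friction $\beta_1$ to the primal variable, and a separate pair $\mu_2,\beta_2$ to the multiplier. We ask whether the friction of one variable can compensate for the inertia of the other. Put $\delta_i=\beta_i-\mu_i/\beta_i$, and consider monotone problems with a locally Lipschitz operator and constraint Jacobian that have a Karush–Kuhn–Tucker (KKT) pair. We prove that, for sufficiently small steps, the whole trajectory converges to a KKT pair in three situations. For general problems it suffices that $\delta_1,\delta_2>0$. With one functional constraint it suffices that $\delta_1>0$ and $\delta_1+\delta_2>0$. For convex programs it suffices that $\delta_1+\delta_2>0$. Affine examples show that each of the three regions is exact up to its boundary. The one-constraint case rests on an inequality for almost nonexpansive curves: up to explicit errors, no fixed direction carries more than half of the kinetic energy.

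## 1. Introduction

The problem studied here is to find $x^*\in K=\{x\in\Omega\mid g(x)\le0\}$ with

$$\langle F(x^*),y-x^*\rangle\ge0,\qquad\forall y\in K.\tag{1}$$

Throughout, $\Omega\subseteq\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone and locally Lipschitz. The mapping $g:\mathbb R^n\to\mathbb R^m$ has convex components and a locally Lipschitz Jacobian $\mathcal Jg$. We assume that (1) has a KKT pair.

Antipin [1, 2] introduced second-order projection systems for minimization and equilibrium problems. In the latter he used a prediction step of extragradient type [3] as a control. Following this approach, Wang, Chen, and Sun [4] proposed for (1) the system

$$\begin{aligned}\mu_1\ddot x+\beta_1\dot x+x&=\Pi_\Omega\big(x-\alpha(F(\bar x)+\mathcal Jg(\bar x)^T\bar u)\big),\\ \mu_2\ddot u+\beta_2\dot u+u&=\Pi_+\big(u+\alpha g(\bar x)\big),\end{aligned}\tag{2}$$

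with positive parameters and the controls

$$\bar u=\Pi_+(u+\alpha g(x)),\qquad \bar x=\Pi_\Omega\big(x-\alpha(F(x)+\mathcal Jg(x)^T\bar u)\big).$$

Here $\Pi_\Omega$ and $\Pi_+$ project onto $\Omega$ and $\mathbb R^m_+$. Their theorem concerns accumulation points. It assumes that $u$ and $\dot u$ are bounded, that $\alpha$ is small, and that $1<\beta_1<\mu_1<\beta_1^2/2$ and $\mu_2<\beta_2^2/2$.

Bounds of this kind on the mass are standard. Attouch and Maingé [5] proved convergence of $\mu\ddot z+\beta\dot z+Az=0$ for a $\lambda$-cocoercive operator $A$ when $\mu<\lambda\beta^2$, and showed that this condition is sharp. Boţ and Csetnek [6] treated forward-backward systems. Boţ, Sedlmayer, and Vuong [7] treated monotone $L$-Lipschitz operators by a forward-backward-forward system, under a condition that reads $\mu<\beta^2(1-\alpha L)/(1+\alpha L)^2$ in our notation. These three works give all variables the same mass and friction.

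Unequal inertia has been studied mainly for linear couplings. He, Hu, and Fang [8] combined a second-order primal equation with a first-order dual equation for linear equality constraints, and Sun et al. [9] added a variable primal mass. For unconstrained bilinear games, Gidel et al. [10] used different momenta for the two players. Zhang and Yu [11] found exact convergence conditions for such games, in which the parameters of the players can already be traded against each other. Recently, Shugart, Wang, and Altschuler [12] extended the convergence of negative momentum to unconstrained convex-concave problems, with a momentum common to both players.

System (2) has two masses and two frictions, but its known convergence condition restricts each pair separately. *Can the friction of one variable pay for the inertia of the other?* The answer is expressed through the numbers

$$\tau_i=\frac{\mu_i}{\beta_i},\qquad\delta_i=\beta_i-\tau_i,\qquad i=1,2.$$

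Call $(\mu_1,\beta_1,\mu_2,\beta_2)$ *admissible* for a class of problems if the following holds. For every problem in the class and every bounded set of initial data, all the resulting trajectories converge to KKT pairs whenever $\alpha$ is small enough. Theorems 1 and 2 give this classification.

| Class of problems | Admissible if | Not admissible if |
|---|---|---|
| All problems (1) | $\delta_1>0$ and $\delta_2>0$ | $\delta_1<0$ or $\delta_2<0$ |
| One constraint ($m=1$, any $\Omega$) | $\delta_1>0$ and $\delta_1+\delta_2>0$ | $\delta_1<0$ or $\delta_1+\delta_2<0$ |
| Convex programs ($F=\nabla f$, any $m$, any $\Omega$) | $\delta_1+\delta_2>0$ | $\delta_1+\delta_2<0$ |

Thus friction can be transferred in both directions for convex programs. With one constraint it can be transferred only from $x$ to $u$, and in general it cannot be transferred at all. In the last two rows, one ratio $\mu_i/\beta_i^2$ may be arbitrarily large. Boundedness of the trajectory is part of the conclusion. The boundaries of the three regions are not decided here.

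Convergence in the first row follows from the energy method of [1, 5–7]. The main contribution is the other two rows, where that energy need not decrease. We know of no earlier result of this kind for nonlinear constrained problems.

Section 2 collects facts about the projection operator and proves the inequality for almost nonexpansive curves. Section 3 proves convergence. Section 4 proves sharpness by one example with three cases.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm in time, and $B(z,\rho)$ for a closed ball. For a nonempty closed convex set $Y$, the projection $\Pi_Y$ is nonexpansive and satisfies

$$\langle\Pi_Y(v)-v,\;y-\Pi_Y(v)\rangle\ge0,\qquad\forall y\in Y.\tag{3}$$

The function $\frac12\operatorname{dist}(\cdot,Y)^2$ is convex, with the $1$-Lipschitz gradient $I-\Pi_Y$.

Let $z=(z_1,z_2)=(x,u)$, $Z=Z_1\times Z_2=\Omega\times\mathbb R^m_+$, and

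$$G(z)=(G_1(z),G_2(z))=\big(F(x)+\mathcal Jg(x)^Tu,\;-g(x)\big).$$

The set $Z^*$ of KKT pairs consists of the $z^*\in Z$ with $\langle G_i(z^*),y-z_i^*\rangle\ge0$ for all $y\in Z_i$ and $i=1,2$. Equivalently, $z^*=\Pi_Z(z^*-\alpha G(z^*))$. For such a pair, $x^*$ solves (1) and $\langle u^*,g(x^*)\rangle=0$. Convexity of $g$ gives

$$\langle G(z)-G(z'),z-z'\rangle\ge\langle F(x)-F(x'),x-x'\rangle\ge0,\qquad z,z'\in Z.\tag{4}$$

The first lemma is a standard local form of the Baillon–Haddad theorem.

**Lemma 1.** *Let $f$ be convex and differentiable on $\mathbb R^n$, and let $\nabla f$ be $L$-Lipschitz on $B(0,3\rho)$. Then, for $x,y\in B(0,\rho)$,*

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac1{2L}|\nabla f(y)-\nabla f(x)|^2.$$

*In particular, $|\nabla f(y)-\nabla f(x)|^2\le L\langle\nabla f(y)-\nabla f(x),y-x\rangle$.*

*Proof.* The function $h=f-\langle\nabla f(x),\cdot\rangle$ is minimized at $x$, and $y-\nabla h(y)/L\in B(0,3\rho)$. Hence $h(x)\le h(y-\nabla h(y)/L)\le h(y)-|\nabla h(y)|^2/(2L)$. For the last claim, exchange $x$ and $y$ and add. □

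For a point $z$ define

$$\hat z=(x,\bar u),\qquad\bar z=(\bar x,\bar u),\qquad z^+=\Pi_Z(z-\alpha G(\bar z)),\qquad r=z^+-z.$$

Since $G_2$ does not depend on $u$, we have $\bar z=\Pi_Z(z-\alpha G(\hat z))$. The next lemma is a form of the usual extragradient estimate.

**Lemma 2.** *Let $z^*\in Z^*$ and $0<q<1$, and let $\alpha G$ be $q$-Lipschitz on $B(z^*,4\rho)$. On $B(z^*,\rho)$, the maps $z\mapsto\hat z,\bar z,z^+$ fix $z^*$ and have Lipschitz constants at most $2,3,4$, respectively. Moreover,*

$$|z^+-\bar z|\le q|\bar z-z|,\qquad(1-q)|\bar z-z|\le|r|,\tag{5}$$

$$\langle r,z-y\rangle+\alpha\langle G(\bar z),\bar z-y\rangle\le-\frac{|r|^2}{1+q},\qquad\forall y\in Z.\tag{6}$$

*If $r=0$, then $z\in Z^*$.*

*Proof.* Nonexpansiveness gives successively the Lipschitz constants $1+q$, $1+2q$, and $1+3q$. Thus all points involved lie in $B(z^*,4\rho)$.

Put $d=\bar z-z$ and $h=z^+-\bar z$, so that $r=d+h$. Then $|h|\le q|\bar z-\hat z|\le q|d|$, which proves (5). If $r=0$, then $z=\bar z=z^+$, and so $z\in Z^*$.

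By (3), $\langle r+\alpha G(\bar z),y-z^+\rangle\ge0$ and $\langle d+\alpha G(\hat z),h\rangle\ge0$. Adding these inequalities shows that the left side of (6) is at most $-|r|^2+\langle d,h\rangle+q|d||h|$. Finally,

$$\begin{aligned}q|r|^2-(1+q)\big(\langle d,h\rangle+q|d||h|\big)&\ge q|d|^2+q|h|^2-(1+q^2)|d||h|\\&=(q|d|-|h|)(|d|-q|h|)\ge0.\end{aligned}$$

This proves (6). □

The next lemma is independent of system (2). It concerns curves that are almost nonexpansive, in the terminology of [13]. The motivation is the theorem of Dafermos and Slemrod [14] that a contraction semigroup acts isometrically on its limit sets. A uniform rotation places on average at most half of its kinetic energy in any one direction. We need a version of this fact on finite intervals that is uniform over all time scales.

**Lemma 3.** *Let $p:[0,T]\to\mathbb R^N$ be of class $C^1$, with $|p|\le P$. Suppose that an integrable function $\ell\ge0$ satisfies*

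$$\langle p(t)-p(s),\dot p(t)-\dot p(s)\rangle\le\ell(t)+\ell(s),\qquad s,t\in[0,T].\tag{7}$$

*Extend $p$ to $\mathbb R$ by its endpoint values. Then, for every unit vector $e$ and every $\Lambda>0$,*

$$\|\langle e,\dot p\rangle\|^2\le\frac12\|\dot p\|^2+C_0\left(\frac1\Lambda\int_0^T\ell+\frac{P\|\dot p\|}{\sqrt\Lambda}\right)+\sup_{0\le h\le2\Lambda}\|\dot p(\cdot+h)-\dot p\|^2.\tag{8}$$

*The norms are taken in $L^2(\mathbb R)$, and $C_0$ is an absolute constant.*

*Proof.* For complex vectors write $V\cdot W=\sum_jV_jW_j$, without conjugation. We first note that

$$|e\cdot V|^2\le\tfrac12\big(|V|^2+|V\cdot V|\big).\tag{9}$$

Indeed, after multiplying $V$ by a number of modulus one, we may assume $V\cdot V\ge0$. Then $V=a+\mathrm ib$ with $a\perp b$ and $|a|\ge|b|$. Thus $|e\cdot V|^2\le|a|^2$, and $|a|^2$ is the right side of (9).

Fix a complex Schwartz function $\chi$ whose Fourier transform is supported in $[1,2]$ and satisfies $\int_0^\infty|\hat\chi(\omega)|^2d\omega/\omega=2$. For $\lambda>0$ put

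$$V_\lambda(t)=\int\chi(a)\dot p(t-\lambda a)\,da.$$

Let $v$ be the Fourier transform of $\dot p$. Since $\dot p$ is real, $|v|$ is even, and Plancherel's theorem gives

$$\int_\Lambda^\infty\|V_\lambda\|^2\frac{d\lambda}\lambda=\frac1{2\pi}\int_{\mathbb R}\theta(\Lambda|\omega|)\,|v(\omega)|^2d\omega,\qquad\theta(\xi)=\frac12\int_\xi^\infty|\hat\chi(s)|^2\frac{ds}s.$$

The same identity holds with $e\cdot V_\lambda$ and $e\cdot v$. We have $0\le\theta\le1$, and $\theta=1$ on $[0,1]$.

If $|\omega|\ge1/\Lambda$, the mean of $|\exp(\mathrm i\omega h)-1|^2$ over $h\in[0,2\Lambda]$ is at least $1$. Therefore these frequencies contribute at most the last term of (8) to $\|\langle e,\dot p\rangle\|^2$. Using (9), we obtain

$$\|\langle e,\dot p\rangle\|^2\le\frac12\|\dot p\|^2+\frac12\int_\Lambda^\infty\!\!\int_{\mathbb R}|V_\lambda\cdot V_\lambda|\,dt\,\frac{d\lambda}\lambda+\sup_{0\le h\le2\Lambda}\|\dot p(\cdot+h)-\dot p\|^2.\tag{10}$$

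It remains to estimate the middle term. Set $\psi=\chi'$ and $\Delta_k(t)=|p(t+k)-p(t)|^2$. Since $\psi$ has only positive frequencies,

$$\int\psi(a)\,da=0,\qquad\int\psi(a)\psi(a-h)\,da=0\quad(h\in\mathbb R).\tag{11}$$

Integration by parts gives $V_\lambda(t)=\lambda^{-1}\int\psi(a)p(t-\lambda a)\,da$. In $V_\lambda\cdot V_\lambda$, the first identity in (11) allows us to replace each inner product by minus one half of a squared distance. The second allows us to subtract $\Delta_{\lambda h}(t)$. Thus

$$V_\lambda(t)\cdot V_\lambda(t)=-\frac1{2\lambda^2}\iint\psi(a)\psi(a-h)\big[\Delta_{\lambda h}(t-\lambda a)-\Delta_{\lambda h}(t)\big]\,da\,dh.\tag{12}$$

The function $\Delta_k$ is Lipschitz with compact support, so $\int|\dot\Delta_k|=2\int(\dot\Delta_k)_+$. When $t$ and $t+k$ both lie in $[0,T]$, (7) gives $\dot\Delta_k(t)\le2\ell(t)+2\ell(t+k)$. When neither does, $\dot\Delta_k(t)=0$. The remaining $t$ form two intervals of length at most $|k|$. On them $|\dot\Delta_k|\le4P|\dot p|$, with $\dot p$ evaluated at the point that lies in $[0,T]$. Hence

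$$\int_{\mathbb R}|\dot\Delta_k|\le8\int_0^T\ell+16P|k|^{1/2}\|\dot p\|.$$

The $L^1(dt)$ norm of the bracket in (12) is at most $\lambda|a|\int|\dot\Delta_{\lambda h}|$. Since $\psi$ is a Schwartz function, there is an absolute constant $C_0$ such that

$$\int_{\mathbb R}|V_\lambda\cdot V_\lambda|\,dt\le C_0\left(\lambda^{-1}\int_0^T\ell+\lambda^{-1/2}P\|\dot p\|\right).$$

Substitution into (10) proves (8). □

## 3. Second-Order Differential Equation System with Two Masses

In the notation of Section 2, system (2) is

$$\mu_i\ddot z_i+\beta_i\dot z_i=r_i,\qquad i=1,2.\tag{13}$$

Its right side is locally Lipschitz, so each initial state determines a unique maximal solution.

In Lemmas 4–7, we assume the hypotheses of Lemma 2 and consider a solution that stays in $B(z^*,\rho)$ on $[0,T]$. The letter $C$ denotes constants that depend only on $\mu_1,\beta_1,\mu_2,\beta_2$. With suprema and norms taken over $[0,T]$, put

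$$D^2=|z(0)-z^*|^2+|\dot z(0)|^2,\qquad Q^2=\sup|z-z^*|^2+\|\dot z\|^2,$$

$$\Theta=\sup\big(|\dot z|^2+|\ddot z|^2\big)+\|\ddot z\|^2.$$

We also use the functions

$$p_i=\sqrt{\beta_i}\,(z_i-z_i^*+\tau_i\dot z_i),\qquad I_i(t)=\beta_i\int_0^t|\dot z_i|^2,\qquad\gamma=\alpha G(\bar z),\qquad\sigma=\langle\gamma,\bar z-z^*\rangle.$$

By (13), $\dot p_i=r_i/\sqrt{\beta_i}$. By Lemma 2, $|\dot\gamma|\le3q|\dot z|$ and $|\dot z^+|\le4|\dot z|$ almost everywhere. By (4) and the definition of $Z^*$,

$$\sigma\ge\alpha\langle F(\bar x)-F(x^*),\bar x-x^*\rangle\ge0.\tag{14}$$

**Lemma 4.** *Let $c=1/(1+q)$ and $E=\frac12|p|^2+\sum_i\mu_i(c\beta_i-\tau_i/2)|\dot z_i|^2$. Then*

$$\dot E+\sigma+\sum_i\Big[(c\beta_i^2-\mu_i)|\dot z_i|^2+c\mu_i^2|\ddot z_i|^2\Big]\le0.\tag{15}$$

*Consequently, for $t\in[0,T]$,*

$$\frac12|p(t)|^2+\delta_1I_1(t)+\delta_2I_2(t)+\int_0^t\sigma\le C(D^2+\Theta+qQ^2).\tag{16}$$

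*Proof.* Taking $y=z^*$ in (6) gives

$$\frac12\frac d{dt}|p|^2\le-\sigma-c|r|^2+\sum_i\tau_i\langle r_i,\dot z_i\rangle.$$

To obtain (15), substitute

$$|r_i|^2=\mu_i^2|\ddot z_i|^2+\beta_i^2|\dot z_i|^2+\mu_i\beta_i\frac d{dt}|\dot z_i|^2,\qquad\langle r_i,\dot z_i\rangle=\beta_i|\dot z_i|^2+\frac{\mu_i}2\frac d{dt}|\dot z_i|^2.$$

Since $c\beta_i^2-\mu_i\ge\beta_i\delta_i-q\beta_i^2$, integration gives (16). □

If one $\delta_i$ is negative, (16) is useful only after $I_1$ and $I_2$ have been compared and $\Theta$ has been bounded. We begin with $\Theta$. The proof averages convexity inequalities over past times, an idea that goes back to Zames and Falb [15].

**Lemma 5.** *For all positive masses and frictions, $\Theta\le C(D^2+DQ+qQ^2)$.*

*Proof.* Fix $i$ and omit it from the notation. Let $\varphi=\frac12\operatorname{dist}(\cdot,Z_i)^2$ and $y=z-\gamma$. Then $\nu:=\nabla\varphi(y)=-\gamma-r$. Define the probability measure

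$$\pi_t(ds)=e^{-t/\tau}\,\mathrm{Dirac}_0(ds)+\tau^{-1}e^{-(t-s)/\tau}\,ds\qquad\text{on }[0,t],$$

and put

$$w(t)=\int\big(\nu(t)-\nu(s)\big)\,\pi_t(ds),$$

$$\Gamma(t)=\int\big[\varphi(y(t))-\varphi(y(s))-\langle\nu(s),y(t)-y(s)\rangle\big]\,\pi_t(ds).$$

Both functions vanish at $0$. Lemma 1 and Jensen's inequality give $\Gamma\ge\frac12|w|^2$. Almost everywhere,

$$\dot w=\dot\nu-w/\tau,\qquad\dot\Gamma=\langle w,\dot z-\dot\gamma\rangle-\Gamma/\tau.$$

Let $\xi=w+\mu\ddot z$. Since $\mu\ddot z=-\gamma-\nu-\beta\dot z$, we have $\dot\xi=-\dot\gamma-\xi/\tau$. Therefore $\frac d{dt}|\xi|^2\le\tau|\dot\gamma|^2-|\xi|^2/\tau$. Lemma 2 gives $|r(0)|\le5D$, so $|\xi(0)|\le CD$. It follows that

$$\sup|\xi|^2+\|\xi\|^2\le C(D^2+q^2Q^2).\tag{17}$$

Furthermore,

$$\frac d{dt}\Big(\Gamma+\frac\mu2|\dot z|^2\Big)=\langle\xi,\dot z\rangle-\langle w,\dot\gamma\rangle-\frac\Gamma\tau\le|\xi||\dot z|+\tau|\dot\gamma|^2-\frac{|w|^2}{4\tau}.$$

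Integrating and using (17), we get

$$\sup\big(|w|^2+|\dot z|^2\big)+\|w\|^2\le C(D^2+DQ+qQ^2).$$

Now use $\mu\ddot z=\xi-w$ and sum over $i$. □

For convex programs, the two variables have nearly equal kinetic integrals. This follows by differentiating the Lagrange function along the projected curve $z^+(t)$.

**Lemma 6.** *Suppose that $q\le1/2$ and that*

$$\alpha|F(x)-F(x')|^2\le q\langle F(x)-F(x'),x-x'\rangle\tag{18}$$

*for $x,x'\in\Omega\cap B(x^*,4\rho)$. Then, for $t\in[0,T]$,*

$$|I_1(t)-I_2(t)|\le C\big(\Theta+Q\sqrt\Theta+qQ^2\big)+4Q\Big(q\int_0^t\sigma\Big)^{1/2}.$$

*Proof.* Let $\mathcal L(x,u)=\langle F(x^*),x-x^*\rangle+\langle u,g(x)\rangle$ and

$$H=(\nabla_x\mathcal L,-\nabla_u\mathcal L)=G-(F-F(x^*),0).$$

Then $\mathcal L(z^*)=0$ and $H(z^*)=G(z^*)$. By (18), $\alpha H$ is $2q$-Lipschitz on $Z\cap B(z^*,4\rho)$. Put $\zeta=\alpha H(z^+)-\gamma$. From (5), (14), and (18),

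$$|\zeta|\le2q|z^+-\bar z|+\alpha|F(\bar x)-F(x^*)|\le2q|r|+\sqrt{q\sigma}.\tag{19}$$

By (3), the function $s\mapsto\langle\gamma_i(t)+r_i(t),z_i^+(s)\rangle$ is minimized at $s=t$. Hence $\langle\gamma_i+r_i,\dot z_i^+\rangle=0$ almost everywhere. Thus $W=\alpha\mathcal L(z^+)$ satisfies

$$\dot W=\langle\zeta_1-r_1,\dot z_1^+\rangle-\langle\zeta_2-r_2,\dot z_2^+\rangle.$$

With $k_i=\frac12(\mu_i|\dot z_i|^2+|r_i|^2)$ we have $\langle r_i,\dot z_i^+\rangle=\beta_i|\dot z_i|^2+\dot k_i$. Therefore

$$\Big|\frac d{dt}\big(W+k_1-k_2+I_1-I_2\big)\Big|\le4|\zeta||\dot z|.\tag{20}$$

Clearly $0\le k_i\le C\Theta$. To bound $W$, use the definition of $Z^*$ and (3) to obtain

$$0\le\alpha\langle G_i(z^*),z_i^+-z_i^*\rangle\le\langle\alpha G_i(z^*)-\gamma_i-r_i,\;z_i^+-z_i^*\rangle\le4Q(3qQ+|r|).$$

This bounds the linear part of the expansion of $\alpha\mathcal L$ at $z^*$. The remainder is at most $q|z^+-z^*|^2$ in absolute value. Hence $|W|\le C(Q\sqrt\Theta+qQ^2)$.

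Finally, integrate (20), and use (19) together with $\|r\|\le C(Q+\sqrt\Theta)$. □

For a general monotone $F$ this argument is unavailable. When $m=1$, however, the multiplier is a single coordinate, and Lemma 3 gives a one-sided comparison.

**Lemma 7.** *Suppose that $q\le1/2$ and $m=1$. Then, for $t\in[0,T]$ and $\Lambda\ge1$,*

$$I_2(t)-I_1(t)\le C\big(\Lambda^{-1/2}Q^2+\Lambda^2\Theta\big).$$

*Proof.* Apply (6) at time $s$ with $y=\bar z(s')$, and at time $s'$ with $y=\bar z(s)$. Adding and using (4) and (5), we obtain

$$\begin{aligned}\langle r(s)-r(s'),z(s)-z(s')\rangle&\le\langle r(s),\bar z(s')-z(s')\rangle+\langle r(s'),\bar z(s)-z(s)\rangle\\&\le4|r(s)||r(s')|.\end{aligned}$$

The quantity $\langle p(s)-p(s'),\dot p(s)-\dot p(s')\rangle$ equals the left side plus $\sum_i\tau_i\langle r_i(s)-r_i(s'),\dot z_i(s)-\dot z_i(s')\rangle$. Hence (7) holds with $\ell=C(|\dot z|^2+|\ddot z|^2)$.

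Apply Lemma 3 on $[0,t]$, taking for $e$ the direction of the multiplier. Each of $\sup|p|^2$, $\|\dot p\|^2$, and $\int\ell$ is at most $C(Q^2+\Theta)$.

For the last term of (8), extend $\dot z$ and $\ddot z$ separately by zero outside $[0,t]$. Then

$$\|\dot z(\cdot+h)-\dot z\|^2\le h^2\|\ddot z\|^2+2h\sup|\dot z|^2,\qquad\|\ddot z(\cdot+h)-\ddot z\|^2\le4\|\ddot z\|^2.$$

Since $\dot p_i=\sqrt{\beta_i}(\dot z_i+\tau_i\ddot z_i)$, that term is at most $C\Lambda^2\Theta$. Thus (8) gives

$$\int_0^t|\dot p_2|^2-\int_0^t|\dot p_1|^2\le C\big(\Lambda^{-1/2}Q^2+\Lambda^2\Theta\big).$$

Finally,

$$\int_0^t|\dot p_i|^2-I_i(t)=\mu_i\big(|\dot z_i(t)|^2-|\dot z_i(0)|^2\big)+\beta_i\tau_i^2\int_0^t|\ddot z_i|^2,$$

and the right side has absolute value at most $C\Theta$. □

We can now prove convergence.

**Theorem 1.** *Consider one of the following cases:*

- *(a) $\delta_1>0$ and $\delta_2>0$;*
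- *(b) $m=1$, $\delta_1>0$, and $\delta_1+\delta_2>0$;*
- *(c) $\delta_1+\delta_2>0$, and $F$ is cocoercive as specified below.*

*There exist $q\in(0,1)$ and $\kappa\ge1$, depending only on $\mu_1,\beta_1,\mu_2,\beta_2$, with the following property.*

*Let $z^*\in Z^*$ and $D^2=|z(0)-z^*|^2+|\dot z(0)|^2$. Suppose that $\alpha G$ is $q$-Lipschitz on $B(z^*,9\kappa D)$. In case (c), suppose also that (18) holds on $\Omega\cap B(x^*,9\kappa D)$. Then the solution of (2) exists for all $t\ge0$ and satisfies*

$$\sup_{t\ge0}\big(|z-z^*|^2+|\dot z|^2\big)+\int_0^\infty\big(|\dot z|^2+|\ddot z|^2\big)\,dt\le\kappa^2D^2.\tag{21}$$

*Moreover, $z(t)$ converges to a point of $Z^*$, and $\dot z(t),\ddot z(t)\to0$.*

*In case (a), every $q\in(0,1)$ with $(1+q)\mu_i<\beta_i^2$ for $i=1,2$ may be used, with $\kappa$ depending also on $q$.*

*Proof.* **Step 1: an estimate on finite intervals.** We choose $q$ and $\kappa$ so that

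$$Q^2+\Theta\le\kappa^2D^2\tag{22}$$

in the setting of Lemmas 4–7, with (18) assumed in case (c).

In case (a), take $q$ as in the last sentence of the theorem. Then $E$ is a positive definite quadratic form in $(z-z^*,\dot z)$, and all coefficients in (15) are positive. Hence $Q$ is bounded by a constant multiple of $D$, and Lemma 5 gives (22).

Now consider (b) and (c), with $q\le1/2$ still to be chosen. In case (b) we may assume $\delta_1\ge\delta_2$, since otherwise (a) applies. Suppose that

$$D<qQ.\tag{23}$$

Lemma 5 then gives $\Theta\le CqQ^2$. Inequality (16) becomes

$$\frac12|p(t)|^2+\frac{\delta_1+\delta_2}2\big(I_1+I_2\big)(t)+\int_0^t\sigma\le CqQ^2+\frac{\delta_1-\delta_2}2\big(I_2-I_1\big)(t).\tag{24}$$

In case (b), Lemma 7 with $\Lambda=q^{-2/5}$ bounds the last term by $Cq^{1/5}Q^2$. In case (c), Lemma 6 and Young's inequality bound it by $Cq^{1/2}Q^2+\int_0^t\sigma$. In both cases,

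$$|p(t)|^2+(\delta_1+\delta_2)(I_1+I_2)(t)\le Cq^{1/5}Q^2,\qquad t\in[0,T].$$

We have $|z-z^*|^2\le C(|p|^2+\Theta)$ and $\delta_1+\delta_2>0$. It follows that $Q^2\le C_1q^{1/5}Q^2$, where $C_1$ depends only on the masses and frictions.

Fix $q\le1/2$ with $C_1q^{1/5}<1$. Then (23) is impossible, because it forces $Q>0$. Therefore $Q\le D/q$, and Lemma 5 gives (22).

**Step 2: global existence.** If $D=0$, the solution is constant. Otherwise take $\rho=2\kappa D$. As long as $z$ stays in $B(z^*,\rho)$, estimate (22) keeps it in the smaller ball $B(z^*,\kappa D)$ and bounds its velocity. Thus the solution never leaves $B(z^*,\rho)$ and is global. Letting $T\to\infty$ gives (21).

**Step 3: convergence.** By (21), there are times $t_k\to\infty$ with $\dot z(t_k)\to0$, $\ddot z(t_k)\to0$, and $z(t_k)\to z^\infty$ for some $z^\infty\in B(z^*,\kappa D)$. By (13), $r$ vanishes at $z^\infty$. Hence $z^\infty\in Z^*$ by Lemma 2.

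The trajectory lies in $B(z^\infty,\rho)$, and $B(z^\infty,4\rho)\subseteq B(z^*,9\kappa D)$. We may therefore apply (22) with center $z^\infty$ and initial time $t_k$. This gives

$$\sup_{t\ge t_k}\big(|z-z^\infty|^2+|\dot z|^2+|\ddot z|^2\big)\le\kappa^2\big(|z(t_k)-z^\infty|^2+|\dot z(t_k)|^2\big)\longrightarrow0.$$

The theorem follows. □

*Remark 1.* The radius $9\kappa D$ does not depend on $\alpha$. Thus the Lipschitz hypothesis holds for all small $\alpha$, uniformly over bounded sets of initial data. The same is true of (18) when $F$ is cocoercive on bounded subsets of $\Omega$. This includes gradients, by Lemma 1, and strongly monotone operators. The middle column of the table in Section 1 follows.

**Corollary 1.** *Let $F$ and $g$ be affine and let $\Omega$ be a polyhedron. If the hypotheses of Theorem 1 hold with the balls replaced by the whole space, then $z(t)$ converges exponentially fast.*

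*Proof.* The map $z\mapsto r$ is piecewise affine with zero set $Z^*$. Robinson [16] proved that polyhedral multifunctions are locally upper Lipschitz. Applied to the inverse of this map, his theorem gives $\operatorname{dist}(z,Z^*)\le c_1|r|$ whenever $|r|$ is small.

Put $J(t)=\int_t^\infty(|\dot z|^2+|\ddot z|^2)$. Apply (21) from time $t$, with center at a point of $Z^*$ nearest to $z(t)$. For large $t$ and some $c_2>0$,

$$J(t)\le\kappa^2\big(c_1^2|r(t)|^2+|\dot z(t)|^2\big)\le-c_2\dot J(t).$$

Thus $J$ decays exponentially. So does $|z(t)-z^\infty|$, which is at most $\sum_{k\ge0}J(t+k)^{1/2}$. □

## 4. Sharpness Results

This section treats one affine example in three cases. All computations are analytic.

**Example 1.** Let $\Omega=\mathbb R^n$. Suppose that $G(z)=A(z-z^*)$ with $A$ skew-symmetric, and that $u^*>0$. Near $z^*$ all projections act as the identity. Hence $r$ is linear in $z-z^*$ and polynomial in $\alpha$, with

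$$r=\big(-\alpha A+\alpha^2A^2+O(\alpha^3)\big)(z-z^*).$$

Let $\mathsf M=\operatorname{diag}(\mu_1I,\mu_2I)$ and $\mathsf B=\operatorname{diag}(\beta_1I,\beta_2I)$. The function $e^{\alpha\lambda t}v$ solves this linear system exactly when

$$\big(\lambda\mathsf B+A+\alpha(\lambda^2\mathsf M-A^2)+O(\alpha^2)\big)v=0.\tag{25}$$

Let $\mathrm i\omega\ne0$ be a simple eigenvalue of $-\mathsf B^{-1}A$, with eigenvector $v=(v_1,v_2)$. By the implicit function theorem, (25) has a branch $\lambda=\mathrm i\omega+\alpha\lambda_1+O(\alpha^2)$.

The matrix $\mathrm i\omega\mathsf B+A$ is skew-Hermitian, so the conjugate transpose $v^H$ is a left null vector. Multiply the terms of order $\alpha$ in (25) by $v^H$, and use $-v^HA^2v=|Av|^2=\omega^2|\mathsf Bv|^2$. This yields

$$\lambda_1=-\omega^2\,\frac{\delta_1\beta_1|v_1|^2+\delta_2\beta_2|v_2|^2}{\beta_1|v_1|^2+\beta_2|v_2|^2}.\tag{26}$$

If $\lambda_1>0$, the equilibrium has an eigenvalue with positive real part for all small $\alpha$. Below, $U=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $\mathbf 1=(1,1)^T$.

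*Case 1: $\delta_1+\delta_2<0$.* Take $n=m=1$, $F(x)=-1$, and $g(x)=x$. This is the linear program of minimizing $-x$ subject to $x\le0$, and its only KKT pair is $(0,1)$. Here $\omega^2=1/(\beta_1\beta_2)$ and $\beta_1|v_1|^2=\beta_2|v_2|^2$. Therefore

$$\lambda_1=-\frac{\delta_1+\delta_2}{2\beta_1\beta_2}>0.$$

*Case 2: $\delta_1<0$.* Take $n=2$, $m=1$, $F(x)=Ux$, and $g(x)=x^{(1)}-1$, where $x^{(1)}$ is the first coordinate. The KKT equations force $x^{(1)}=0$, then $u=0$, and then $x=0$.

Near this pair, $\bar u=u^+=0$. The system is again linear, and its primal equation decouples. The calculation above applies to that equation alone, with $A=U$, and gives

$$\lambda_1=-\delta_1/\beta_1^2>0.$$

*Case 3: $\delta_2<0$.* Choose $b>0$ with $b^2\beta_1|\delta_1|<\beta_2|\delta_2|$. Take $n=m=2$, $F(x)=Ux-b\mathbf 1$, and $g(x)=bx$. A KKT pair satisfies

$$Ux+b(u-\mathbf 1)=0,\qquad x\le0,\qquad\langle u,x\rangle=0.$$

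Multiplying the first equation by $x$ gives $\langle\mathbf 1,x\rangle=0$. Thus the only KKT pair is $(0,\mathbf 1)$, and

$$A=\begin{pmatrix}U&bI\\-bI&0\end{pmatrix}.$$

Choose $v_2\ne0$ with $Uv_2=\mathrm iv_2$, and put $v_1=\mathrm i\omega\beta_2v_2/b$. Then $(\mathrm i\omega\mathsf B+A)v=0$ exactly when

$$\beta_2\omega(1+\beta_1\omega)=b^2.$$

The roots satisfy $\omega_+>0>\omega_-$ and $\omega_++\omega_-\ne0$, so the four eigenvalues $\pm\mathrm i\omega_\pm$ are simple. For $\omega_+$ we have $\beta_2\omega_+\le b^2$, and hence $|v_1|\le b|v_2|$. By (26) and the choice of $b$, we get $\lambda_1>0$.

**Theorem 2.** *In each of Cases 1–3 and for all sufficiently small $\alpha>0$, the trajectory $z(t)$ of (2) fails to converge for Lebesgue almost every initial state $(z(0),\dot z(0))$.*

*Proof.* Take $\alpha$ so small that $\alpha G$ has a Lipschitz constant less than $1$ and the equilibrium has an eigenvalue with positive real part.

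Suppose that $z(t)$ converges. Then $r_i(t)$ has a limit, and (13) shows that $\beta_i\dot z_i(t)$ has the same limit. This limit must be zero because $z$ is bounded. By Lemma 2 and the uniqueness of the KKT pair, $(z,\dot z)\to(z^*,0)$.

The system is linear near this equilibrium. Thus, at some integer time, the state lies in the stable affine subspace, which is proper. The vector field is globally Lipschitz, so its flow maps are bi-Lipschitz. The preimages of that subspace at integer times therefore form a null set. □

This proves the last column of the table in Section 1.

*Remark 2.* For equal masses $\mu$, the condition $\delta_1+\delta_2>0$ reads $\beta_1\beta_2>\mu$. For example, take $\mu_1=\mu_2=1$, $\beta_1=4$, and $\beta_2=1/2$. These parameters are admissible for convex programs and for problems with one constraint, but they fail on a problem with two constraints. After $\beta_1$ and $\beta_2$ are exchanged, they remain admissible for convex programs and fail on a problem with one constraint.

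*Remark 3.* For equal frictions $\beta$, the same condition reads $\mu_1+\mu_2<2\beta^2$. The experiments in [4] have one constraint and use $\mu_1=2.02$ and $\beta_1=\beta_2=2.01$. With these values, the theorem of [4] requires $\mu_2<2.02005$. For the class of one-constraint problems, the threshold for admissibility is $\mu_2=6.0602$.

## 5. Conclusions

For small steps, we have determined the admissible masses and frictions of system (2), up to boundary cases, for three classes of problems. The regions differ because the kinetic energy is divided differently between $x$ and $u$. It is divided almost equally for convex programs. A single multiplier carries at most about half of it, whereas two multipliers can carry almost all of it.

Two questions remain open. The first is the behavior on the boundaries of the regions. The second is the largest possible $q$ in cases (b) and (c) of Theorem 1. The proof gives a value independent of the problem and of the dimension, but we have not optimized it.

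## References

[1] A. S. Antipin, "Minimization of convex functions on convex sets by means of differential equations," *Differential Equations*, vol. 30, no. 9, pp. 1365–1375, 1994.

[2] A. S. Antipin, "Second-order controlled differential gradient methods for solving equilibrium problems," *Differential Equations*, vol. 35, no. 5, pp. 592–601, 1999.

[3] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[4] L. Wang, X. Chen, and J. Sun, "The second-order differential equation system with the controlled process for variational inequality with constraints," *Complexity*, 2021.

[5] H. Attouch and P.-E. Maingé, "Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 17, pp. 836–857, 2011.

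[6] R. I. Boţ and E. R. Csetnek, "Second order forward-backward dynamical systems for monotone inclusion problems," *SIAM Journal on Control and Optimization*, vol. 54, pp. 1423–1443, 2016.

[7] R. I. Boţ, M. Sedlmayer, and P. T. Vuong, "A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs," arXiv:2003.07886, 2020.

[8] X. He, R. Hu, and Y.-P. Fang, "'Second-order primal' + 'first-order dual' dynamical systems with time scaling for linear equality constrained convex optimization problems," arXiv:2103.12931, 2021.

[9] X. Sun, F. Guo, L. He, and X. Guo, "Primal-dual dynamics featuring Hessian-driven damping and variable mass for convex optimization problems," arXiv:2603.29124, 2026.

[10] G. Gidel, R. Askari Hemmat, M. Pezeshki, et al., "Negative momentum for improved game dynamics," arXiv:1807.04740, 2018.

[11] G. Zhang and Y. Yu, "Convergence of gradient methods on bilinear zero-sum games," *International Conference on Learning Representations*, 2020, arXiv:1908.05699.

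[12] H. Shugart, S. Wang, and J. M. Altschuler, "Negative momentum for convex-concave optimization," arXiv:2604.17145, 2026.

[13] B. Djafari Rouhani, "Asymptotic behaviour of quasi-autonomous dissipative systems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 147, pp. 465–476, 1990.

[14] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *Journal of Functional Analysis*, vol. 13, pp. 97–106, 1973.

[15] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

[16] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.
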